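# The Price of the Bag of Words: A 1/N Barrier for Topic Estimation with Locally Dependent Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke's error bound for SVD-based topic estimation contains a term that decreases with the document length $N$ but not with the number of documents $n$. For independent words, later methods removed this term. We show that such a term is unavoidable for every method based on word counts once adjacent words may be dependent, however weakly. Let each document be its own stationary 1-dependent sequence, with the usual marginal law and with adjacent-pair probabilities within a factor $1\pm\rho$ of independence, $\rho\le1/4$. For every Dirichlet prior, Latent Dirichlet Allocation has exactly the same law of word counts as dependent models whose topics are perturbed, by relative order $\rho/N$, on the words shared by all topics. For a fixed number of well-conditioned topics with anchor words, $p$ words of comparable frequency and large enough $n,N,p$, the minimax $\ell_1$ error from counts is $\sqrt{p/(nN)}+\rho/N$, up to a logarithm in the first term. Word order removes the second term. In a local one-parameter submodel with fixed vocabulary and $N\ll n\le N^{O(1)}$, we find the exact constant in the second term: it is an isoperimetric constant of the law of the topic weights. We also disprove, for Poisson counts, Ke's conjecture on independent noise.

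## 1. Introduction

Topic models are a standard tool for summarizing large collections of text. In the *probabilistic Latent Semantic Indexing (pLSI)* model [12], there are $n$ documents of $N$ words each, on a vocabulary of size $p$. Column $D_i$ of the *text corpus matrix* $D\in\mathbb R^{p,n}$ lists the word frequencies of document $i$, and
$$D=AW+Z,\qquad E[Z]=0. \tag{1}$$
The columns $A_1,\dots,A_K$ of $A$ (the topics, $K\ge2$) and $W_1,\dots,W_n$ of $W$ (the topic weights) are probability vectors. The words of document $i$ are iid from $AW_i$. An *anchor word* has positive probability in exactly one topic, and a *pure document* puts all its weight on one topic. We estimate $A$ under the loss
$$\mathcal L(\hat A,A)=\min_{\text{permutations }\varpi}\sum_{k=1}^K\|\hat A_k-A_{\varpi(k)}\|_1 .$$

Ke [14] found a simplex in the entry-wise ratios of the singular vectors of $AW$, and turned it into an estimator. For words of comparable frequency, the error bound is, up to logarithms,
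$$(nN)^{-1/2}p+(nN)^{-1}p^{3/2}+N^{-1}p^{1/2}.$$
The last term does not vanish as $n\to\infty$. Ke conjectured that it improves to $(nN)^{-1/2}p^{1/2}$ when $n\gg N$ and the entries of $Z$ are independent.

Later work changed the estimator. The minimax lower bound for pLSI is $\sqrt{p/(nN)}$ [4, 16]. A normalized SVD attains it up to $\sqrt{\log n}$, under regularity conditions, even for $N$ as small as $\log^3n$ [15]. The normalization uses the exact multinomial form of the noise covariance. Real text does not have this form, because neighboring words are dependent. Models that use word order have been proposed for this reason [13, 23], but we know of no lower bound on what is lost by discarding it. We study the question under a small relaxation of independence.

**Definition 1.** For a probability vector $d$ and $0\le\rho\le1/4$, let $\mathcal M_\rho(d)$ be the set of laws of stationary word sequences $Y_1,\dots,Y_N$ such that:

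- each $Y_t$ has law $d$;
- for each $t$, $(Y_s)_{s<t}$ is independent of $(Y_s)_{s>t}$;
- $|P(Y_1=j,Y_2=j')-d(j)d(j')|\le\rho\,d(j)d(j')$ for all $j,j'$.

In *model* $\mathcal M_\rho$, the documents are independent and document $i$ has a law in $\mathcal M_\rho(AW_i)$. Like $W_i$, this law is unknown and may vary with $i$.

This model contains pLSI, and (1) still holds exactly. Dependence changes the covariance of $D_i$ by order $\rho/N$, so a bias in SVD is to be expected. One might hope to remove it with higher moments, since in the classical errors-in-variables model a non-Gaussian latent variable restores identifiability [17]. Our main finding is that this hope fails.

- **Exact twins** (Theorem 1). The word counts of Latent Dirichlet Allocation (LDA) [5] are reproduced exactly by model $\mathcal M_\rho$ with the same prior and different topics. Any mean-preserving perturbation of relative size $c\rho/N$ on the words shared by all topics is possible.
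- **The rate** (Theorem 2). For fixed $K$, well-conditioned parameters, comparable word frequencies and large enough $n,N,p$, the minimax error from $D$ is $\sqrt{p/(nN)}+\rho/N$, up to a logarithm in the first term. With word order, only the first term remains.
- **The constant** (Theorem 3). In a local one-parameter submodel with fixed $p$ and $N\ll n\le N^{O(1)}$, the minimax error is $(2\rho\,\mathfrak h+o(1))/N$. Here $\mathfrak h$ is an isoperimetric constant of the law of the $W_i$, which may be any nondegenerate law.

These lower bounds concern model $\mathcal M_\rho$, so they do not contradict [15]. Separately, Proposition 1 shows that the conjecture in [14] fails for independent Poisson counts.

Section 2 describes the twins, and Section 3 gives an estimator. Section 4 states the rates, and Section 5 evaluates $\mathfrak h$ in examples. Section 6 contains discussions, and Section 7 contains the proofs.

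## 2. The twin structure (idealized case)

Suppose that we have infinitely many documents, so that the law of a document's word counts is known. We encode this law by the *count polynomial* $E[z_{Y_1}\cdots z_{Y_N}]$, a polynomial in $z\in\mathbb R^p$.

We identify a vector $v\in\mathbb R^p$ with the linear form $v^Tz$. Thus $N$ iid words from $d$ have count polynomial $d^N$. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and on a difference of count polynomials it is twice the total variation distance.

A *contrast* is a vector whose entries sum to zero. We write $|v|_d=\max_j|v(j)|/d(j)$, with $0/0=0$.

We use two kinds of documents. The first kind has correlated neighbors.

**Lemma 1 (Pair law).** *Let $x_l,u_l$ be finitely many contrasts supported on the support of $d$. Suppose*
$$\psi_2(j,j')=\sum_l\frac{x_l(j)u_l(j')+u_l(j)x_l(j')}{2d(j)d(j')}$$
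*satisfies $\|\psi_2\|_\infty\le\rho$. Then some law in $\mathcal M_\rho(d)$ has adjacent-pair probabilities $d(j)d(j')(1+\psi_2(j,j'))$ and count polynomial*
$$\sum_{0\le k\le N/2}\binom{N-k}{k}\Big(\sum_lx_lu_l\Big)^kd^{N-2k}.$$

The second kind lets us prescribe small terms of order two and higher.

**Lemma 2 (Correction law).** *Let $u=(u_1,\dots,u_K)$ be contrasts with $|u_l|_d\le2$. Let $Q_k$ be a homogeneous polynomial of degree $k$ in $K$ variables, with $\sum_{k=2}^N4^k\|Q_k\|_1\le\rho$. Then some law in $\mathcal M_\rho(d)$ has count polynomial $d^N+\sum_{k=2}^NQ_k(u)d^{N-k}$.*

Moving the topics also creates a first-order term. No single law in $\mathcal M_\rho(d)$ can supply such a term, since it would change the marginal $d$. However, a pair correlation turns into a first-order term when we average over the topic weights and integrate by parts.

Let $\mathcal S$ be the simplex of probability vectors in $\mathbb R^K$, and let $\tau(w)=\mathrm{diag}(w)-ww^T$.

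**Lemma 3 (Key observation).** *Let $w\sim\mathrm{Dirichlet}(\alpha)$ and $\alpha_0=\sum_l\alpha_l$. There are homogeneous polynomials $J_k(w;\cdot)$ of degree $k$, with*
$$J_0=1,\qquad J_1(w;y)=(\alpha_0w-\alpha)^Ty,\qquad \|J_k(w;\cdot)\|_1\le C_\alpha^k,$$
*such that for all smooth $F$ and all $y\in\mathbb R^K$,*
$$E\Big[\frac1{k!}\,\partial_s^kF\big(w+s\tau(w)y\big)\Big|_{s=0}\Big]=E\big[J_k(w;y)F(w)\big].$$

So the pair law can cancel the first-order term, and the correction law can cancel everything that remains.

**Theorem 1 (Exact twins).** *For each $\alpha\in(0,\infty)^K$ there is $c_\alpha>0$ such that the following holds for all $p$, $N$ and $0<\rho\le1/4$. Let $A,A'$ be topic matrices with $A'\alpha=A\alpha$ and*
$$|A'_k(j)-A_k(j)|\le\frac{c_\alpha\rho}{N}\min_lA_l(j)\quad\text{for all }j,k. \tag{2}$$
*Then there are laws $P_w^{(1)},P_w^{(2)}\in\mathcal M_\rho(A'w)$, $w\in\mathcal S$, such that the following two documents have the same law of word counts.*

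1. *Draw $w\sim\mathrm{Dirichlet}(\alpha)$, and then $N$ iid words from $Aw$.*
2. *Draw $w\sim\mathrm{Dirichlet}(\alpha)$, and then a text from $P^{(1)}_w$ or $P^{(2)}_w$, chosen by a fair coin.*

**Remark.** The condition $A'\alpha=A\alpha$ is necessary, because the mean word frequencies must agree. Matrices $A'\ne A$ satisfying both conditions exist as soon as two words have positive probability in every topic. By (2), $A$ and $A'$ have the same anchor words, so anchor words do not restore identifiability.

## 3. An SVD-based method for dependent words

We keep the ratios and the best-fit simplex of [14]. We add a sample split and one multiplication by a co-occurrence matrix, of the kind used in [2]. The method uses one of two sets of word positions:
$$\mathcal P_{\rm bag}=\{(s,t):s\ne t\},\qquad \mathcal P_{\rm order}=\{(s,t):|s-t|\ge2\}.$$
Let $Y_{it}$ be word $t$ of document $i$, and let $e_j$ denote a standard basis vector.

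**The method.** Input: the corpus, $K$, a set $\mathcal P$, and the constant $c_0$ in (3) below.

1. Assign each document to $I_1$ or $I_2$ by a fair coin.
2. Let $\hat\Xi$ contain the first $K$ left singular vectors of $(D_i)_{i\in I_1}$. Obtain $H$ by truncating the entries of $\sqrt p\,\hat\Xi$ at $\pm c_0^{-3/2}$.
3. Compute
$$\hat G=\frac1n\sum_{i\in I_2}\frac1{|\mathcal P|}\sum_{(s,t)\in\mathcal P}e_{Y_{is}}e_{Y_{it}}^TH,\qquad \bar D=\frac1n\sum_{i\in I_2}D_i .$$
Let $\hat r_j\in\mathbb R^K$ be row $j$ of $\hat G$ divided by $\bar D(j)$.
4. Choose $K$ of the points $\hat r_j$ to minimize the largest distance from any $\hat r_j$ to their convex hull. Let them be the rows of $\hat V$.
5. Set the negative entries of $\hat G\hat V^{-1}$ to zero, and normalize each column to sum to one. Output the result $\hat A$.

If a step is undefined, output any topic matrix. For $\mathcal P_{\rm bag}$, the inner average in Step 3 equals $(N-1)^{-1}[ND_iD_i^T-\mathrm{diag}(D_i)]H$, so the method uses only $D$. For $\mathcal P_{\rm order}$, it also uses the counts of adjacent pairs.

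## 4. Asymptotic analysis

Let $a_j^T$ be row $j$ of $A$. Let $\Theta$ consist of the pairs $(A,W)$ such that each topic has an anchor word and a pure document, and
$$\frac{c_0}p\le\|a_j\|_1\le\frac1{c_0p},\qquad\lambda_{\min}(A^TA)\ge\frac{c_0}p,\qquad\lambda_{\min}(n^{-1}WW^T)\ge c_0 . \tag{3}$$
Suprema over $\Theta$ also run over the document laws of model $\mathcal M_\rho$. Put $\ell=\log(npN)$.

**Theorem 2 (Error rate).** *Fix $K$ and a sufficiently small $c_0>0$. There are constants $c,C>0$, depending only on $K$ and $c_0$, such that the following hold for all $0\le\rho\le1/4$.*

*(a) If $\min(n,p)\ge C$ and $nN\ge p$, every estimator based on $D$, randomized or not, satisfies*
$$\sup_\Theta E\,\mathcal L(\hat A,A)\ge c\Big(\sqrt{\frac p{nN}}+\frac\rho N\Big).$$

*(b) If $N\ge C$, $n\ge C\ell$ and $nN\ge Cp\ell^2$, the method with $\mathcal P_{\rm bag}$ satisfies*
$$\sup_\Theta E\,\mathcal L(\hat A,A)\le C\Big(\sqrt{\frac{p\ell}{nN}}+\frac\rho N\Big).$$
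*With $\mathcal P_{\rm order}$, the same bound holds without the term $\rho/N$.*

In this regime, once $n\gg pN\ell/\rho^2$, further documents improve the rate only if word order is kept.

We next find the constant in the term $\rho/N$. We consider a basic question: how much do the topics differ in their preference between two common words?

Fix $p$, $K$ and a topic matrix $A$ in which each topic has an anchor word, and words 1 and 2 have the same probability $a_*>0$ in every topic. Fix a law $\mu$ on $\mathcal S$ with mean $\bar w$ and nonsingular second-moment matrix. Fix $\gamma\in\mathbb R^K\setminus\{0\}$ with $\gamma^T\bar w=0$, and put
$$g(w)=\gamma^Tw,\qquad u=a_*(e_1-e_2),\qquad A^\theta=A+\theta u\gamma^T .$$

**Definition 2.** With the infimum taken over smooth $f:\mathbb R^K\to\mathbb R$, let
$$\mathfrak h=\inf\Big\{\int\sum_{k=1}^Kw_k|\partial_kf(w)|\,d\mu\ :\ \int gf\,d\mu=1\Big\}.$$

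This is a constant of Cheeger type. When $f$ is proportional to a smoothed indicator of a set, it compares the weighted perimeter of the set with the integral of $g$ over the set.

Fix $T>2\rho\mathfrak h$, and let $\mu_W$ be the empirical law of the $W_i$. Define
$$\mathcal R_N(\delta)=\inf_{\hat\theta}\ \sup E|\hat\theta(D)-\theta| .$$
The supremum is over $|\theta|\le T/N$, over $W$ with $\mu_W$ within 1-Wasserstein distance $\delta$ of $\mu$, and over model $\mathcal M_\rho$ with parameters $(A^\theta,W)$. The estimator may depend on $A$, $\gamma$ and $\mu$.

**Theorem 3 (Sharp constant).** *In this setting, fix $0<\rho\le1/4$. Let $N\to\infty$ with $n/N\to\infty$ and $\log n=O(\log N)$. Then*
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}N\mathcal R_N(\delta)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}N\mathcal R_N(\delta)=2\rho\,\mathfrak h .$$

Finally we return to the conjecture in [14]. It does not specify the law of the independent entries. We use Poisson counts, the usual independent version of multinomial counts.

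**Proposition 1 (Independent entries).** *Let $K=2$, $p=4q$ and $N\ge4$. Let $pA$ have $q$ rows equal to each of $(1,0)$, $(0,1)$, $(1,1)$ and $(2,2)$. Let the documents be pure, alternating between the topics, and let the entries of $ND$ be independent Poisson variables with means $NAW$. Run the method of [14] with its tuning parameter $s=p$ and any vertices estimation algorithm for which the output is defined. Then, for an absolute constant $c>0$,*
$$\liminf_{n\to\infty}\mathcal L(\hat A,A)\ge c/N\quad\text{almost surely}.$$

The conjectured bound tends to zero with $n$. It therefore fails along sequences in which $p,N\to\infty$ and $n$ grows fast enough. The cause is the diagonal bias of $DD^T$, a known phenomenon [15, 25].

## 5. Examples

### 5.1. Dirichlet weights

Let $\mu=\mathrm{Dirichlet}(\alpha)$ and $g(w)=w_1-\bar w_1$ on $\mathcal S$. By Lemma 3,
$$\int gf\,d\mu=\alpha_0^{-1}\int(\tau(w)e_1)^T\nabla f\,d\mu .$$
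Since $|(\tau(w)e_1)_k|\le w_k$, we have $\mathfrak h\ge\alpha_0$.

Conversely, take $f=\varphi(w_1)$ with $\varphi'\ge0$ nonzero and supported in $(0,\epsilon)$. The right side is at least $(1-\epsilon)\alpha_0^{-1}\int w_1\varphi'\,d\mu$, so $\mathfrak h\le\alpha_0/(1-\epsilon)$. Hence $\mathfrak h=\alpha_0$, and the constant in Theorem 3 is $2\rho\alpha_0$.

### 5.2. A positive fraction of pure documents

Suppose $\mu\{e_k\}>0$ and $\gamma_k\ne0$. Take $f(w)=\varphi(\epsilon^{-1}\sum_{l\ne k}w_l)$, where $\varphi$ is smooth, compactly supported and equal to one near zero. As $\epsilon\to0$, dominated convergence gives
$$\int gf\,d\mu\to\gamma_k\,\mu\{e_k\}\ne0,\qquad\int\sum_lw_l|\partial_lf|\,d\mu\to0 .$$
So $\mathfrak h=0$, and the $1/N$ term of Theorem 3 disappears.

**Remark.** This gain is invisible in $E[DD^T]$, the population matrix behind methods that use left singular vectors. Suppose $\int g\,d\mu_W=0$, and let $\nu=(e_1+e_2)/2\in\mathbb R^p$. Give a document with weight $w$ the pair law with $d=A^\theta w$ and contrasts $u$ and $x=-N\theta g(w)(Aw-\nu)$. Lemma 1 applies if $|\theta|\le c\rho/N$, where $c$ depends on $a_*$ and $\gamma$. Then
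$$E[D_iD_i^T]=\frac{\mathrm{diag}(d)}N+\frac{N-1}N\Big[Aww^TA^T+\theta^2g^2uu^T+\theta g\,(\nu u^T+u\nu^T)\Big].$$
The terms odd in $\theta$ sum to zero over documents. So $\theta=\pm c\rho/N$ give the same $E[DD^T]$, even when $\mathfrak h=0$.

## 6. Discussions

In the regime of Theorem 2, the last term of the bound in [14] can be reduced from $\sqrt p/N$ to $\rho/N$. In model $\mathcal M_\rho$, no function of the text corpus matrix can reduce it further.

Bias from weakly correlated noise is familiar in approximate factor models [3, 7]. With Gaussian factors and noise, a lower bound requires only matching covariances. Here the weights are bounded and the noise comes from a discrete text, and Theorem 1 matches all moments.

Several ingredients are borrowed. The 1-dependent laws follow the algebraic constructions of Shearer [18] and of Aaronson, Gilat, Keane and de Valk [1]. The case $k=1$ of Lemma 3 is the Stein identity for the Dirichlet law; see [9]. The duality in Theorem 3 is a form of continuous max-flow min-cut [19], and Stein kernels were constructed by duality in [8]. The estimator in Theorem 3 is a smooth version of Wald's grouping estimator [22].

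Our results have limits. Theorem 2 fixes $K$, assumes comparable word frequencies, and leaves a factor $\sqrt\ell$ in the first term. Theorem 3 treats one local parameter, and its estimator depends on $A$ and $\mu$. The lower bounds let the dependence vary between documents. We do not claim that they hold for parametric models of word order such as [10, 11, 23].

## 7. Proofs

### 7.1. Proof of Lemmas 1 and 2

We work on the support of $d$. For $k\ge2$, let $\psi_k$ be a function of $k$ words that has mean zero under $d$ in each argument separately. Suppose $\sum_k2^k\|\psi_k\|_\infty\le1$, and define
$$\Lambda_t(y_1,\dots,y_t)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\psi_{|I|}(y_I).$$
Here $\mathcal I$ runs over all families of disjoint intervals of length at least two in $\{1,\dots,t\}$, including the empty family.

Splitting according to the interval that covers $t$ gives
$$\Lambda_t=\Lambda_{t-1}+\sum_{k=2}^t\Lambda_{t-k}\,\psi_k(y_{t-k+1},\dots,y_t).$$
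We claim $\Lambda_t\ge\Lambda_{t-1}/2>0$. By induction, $\Lambda_{t-k}\le2^{k-1}\Lambda_{t-1}$, so the last sum is at most $\Lambda_{t-1}/2$ in absolute value. This proves the claim.

Integrating $y_t$ against $d$ removes every family that covers $t$. It turns $\Lambda_N$ into
$$\Lambda_{t-1}(y_1,\dots,y_{t-1})\,\Lambda_{N-t}(y_{t+1},\dots,y_N).$$
Hence $\Lambda_N$ is the density, with respect to $d^{\otimes N}$, of a stationary 1-dependent sequence. Its marginal is $d$, and adjacent pairs have density $1+\psi_2$.

In the count polynomial, an uncovered position contributes a factor $d$. An interval carrying $(v_1/d)\otimes\cdots\otimes(v_k/d)$ contributes $v_1\cdots v_k$. There are $\binom{N-k}k$ families of $k$ intervals of length two, so taking $\psi_k=0$ for $k\ge3$ proves Lemma 1.

For Lemma 2, take homogeneous polynomials $\phi_k$ of degree $k$, $2\le k\le N$. Form $\psi_k$ from $\phi_k/(N-k+1)$ by replacing each monomial with the corresponding tensor product of the functions $u_l/d$, in any fixed order. Then
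$$\|\psi_k\|_\infty\le\frac{2^k\|\phi_k\|_1}{N-k+1}. \tag{4}$$
The count polynomial has the form $d^N+\sum_{k\ge2}\tilde Q_k(u)d^{N-k}$. Single intervals contribute $\phi_k$ to $\tilde Q_k$. Larger families involve only $\phi_2,\dots,\phi_{k-2}$. We can therefore solve $\tilde Q_k=Q_k$ recursively.

To bound the solution, put $\Phi(s)=\sum_k\|\phi_k\|_1s^k$. A sum of nonnegative terms over families of $j$ intervals is at most $1/j!$ times the sum over all ordered $j$-tuples of intervals. Writing $[s^k]$ for the coefficient of $s^k$, we get
$$\|\tilde Q_k-\phi_k\|_1\le[s^k]\,(e^{\Phi}-1-\Phi). \tag{5}$$
Suppose $\sum_k\|Q_k\|_1s^k\le\epsilon\le1/4$, and let $\Phi_m$ be the part of $\Phi$ of degree at most $m$. Since $e^x-1-x\le x^2$ on $[0,1]$, induction on $m$ gives
$$\Phi_m(s)\le\epsilon+\Phi_{m-1}(s)^2\le2\epsilon. \tag{6}$$
Take $s=4$ and $\epsilon=\rho$. By (4), $\sum_k2^k\|\psi_k\|_\infty\le2\rho\le1$ and $\|\psi_2\|_\infty\le4\|Q_2\|_1\le\rho$. So the law belongs to $\mathcal M_\rho(d)$. ∎

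### 7.2. Proof of Lemma 3

For small real $y$, consider the map $w\mapsto w'=w+\tau(w)y$, that is, $w'_l=w_l(1+y_l-w^Ty)$. It maps $\mathcal S$ into itself. It is injective, being a small Lipschitz perturbation of the identity.

Its inverse is $w_l=w'_l/(1+y_l-m)$, where $m=m(w',y)$ solves
$$\sum_l\frac{w'_l}{1+y_l-m}=1 .$$
Indeed, such a $w$ lies in $\mathcal S$, and summing $w_l(1+y_l-m)=w_l'$ gives $m=w^Ty$. At $y=0$, the solution is $m=0$ and the derivative of the left side in $m$ is one. By the analytic implicit function theorem and compactness, $m$ is holomorphic in a complex neighborhood of $\mathcal S\times\{0\}$.

The law of $w'$ therefore has the following density with respect to $\mathrm{Dirichlet}(\alpha)$:
$$J(w';y)=\det\Big(\frac{\partial w}{\partial w'}\Big)\prod_l(1+y_l-m)^{1-\alpha_l},$$
where the Jacobian is taken in the hyperplane of $\mathcal S$. This function is holomorphic and bounded on a polydisc in $y$, uniformly in $w'\in\mathcal S$.

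Let $J_k$ be its homogeneous part of degree $k$. Cauchy's estimates give $\|J_k\|_1\le C_\alpha^k$. Differentiating $E[F(w+s\tau(w)y)]=E[F(w)J(w;sy)]$ at $s=0$ gives the identity.

It remains to compute $J_1$. Let $\beta$ be the Dirichlet density and $v=\tau(w)y$, so that $J_1=-\mathrm{div}(\beta v)/\beta$. In the hyperplane,
$$\mathrm{div}\,v=\sum_l(y_l-w^Ty),\qquad v^T\nabla\log\beta=\sum_l(\alpha_l-1)(y_l-w^Ty).$$
Hence $J_1=\alpha_0w^Ty-\alpha^Ty$. ∎

### 7.3. Proof of Theorem 1

Put $\epsilon=c_\alpha\rho$ and $\lambda=2\epsilon/\alpha_0$. Let $u_1,\dots,u_K$ be the columns of $U=(N/\epsilon)(A-A')$. They are contrasts, and $U\alpha=0$. Given $w$, put $d=A'w$. If $c_\alpha\le1/2$, then (2) gives $|u_l|_d\le2$.

Let $x_l=\lambda A'\tau(w)e_l=\lambda w_l(A'_l-d)$. Both $w_lA_l'$ and $w_ld$ lie entry-wise between $0$ and $d$, so $|x_l|_d\le\lambda$. Thus $\|\psi_2\|_\infty\le2K\lambda\le\rho$ for small $c_\alpha$. Let $P_w^{(1)}$ be the resulting pair law.

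Fix $z$, so that $u$ becomes a vector in $\mathbb R^K$ and $d=d(w)$ becomes a linear function of $w$. The derivative of $d$ in the direction $\lambda\tau(w)u$ is $\sum_lx_lu_l$. Therefore
$$\binom{N-k}k\Big(\sum_lx_lu_l\Big)^kd^{N-2k}=\frac{\lambda^k}{k!}\,\partial_s^k\Big[d\big(w+s\tau(w)u\big)^{N-k}\Big]_{s=0},$$
and the right side vanishes for $N/2<k\le N$. By Lemma 3, the count polynomial of $P_w^{(1)}$, averaged over $w$, is
$$E\sum_{k=0}^N\lambda^kJ_k(w;u)\,d^{N-k}. \tag{7}$$

Now define
$$Q_k(y)=2\binom Nk\Big(\frac\epsilon Nw^Ty\Big)^k-\lambda^kJ_k(w;y).$$
Then $Q_0=1$ and $Q_1(u)=2\epsilon Uw-\lambda(\alpha_0Uw-U\alpha)=0$. Also $\|Q_k\|_1\le2\epsilon^k+(C_\alpha\lambda)^k$, so $\sum_{k\ge2}4^k\|Q_k\|_1\le\rho$ for small $c_\alpha$. Let $P_w^{(2)}$ be the law given by Lemma 2.

Averaging its count polynomial over $w$, and then taking the mean with (7), gives
$$E\sum_{k=0}^N\binom Nk\Big(\frac\epsilon NUw\Big)^kd^{N-k}=E\Big(d+\frac\epsilon NUw\Big)^N=E\,(Aw)^N .$$
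This is the count polynomial of LDA with topic matrix $A$. ∎

### 7.4. Proof of Theorem 2

**(a)** Give each topic $q=\lfloor p/(2K)\rfloor$ anchor words of probability $1/(2q)$. Give the other $p'=p-Kq$ words probability $1/(2p')$ in every topic. Call this matrix $A$.

Form $\lfloor p'/2\rfloor$ disjoint pairs of non-anchor words. For a sign vector $\sigma$, let $u_\sigma$ equal $(\sigma_l,-\sigma_l)/(2p')$ on pair $l$ and zero elsewhere. For $0\le\theta\le1/2$, put $A^\sigma=A+\theta u_\sigma(e_1-e_2)^T$. These matrices satisfy the conditions on $A$ in (3). Their anchor words force the identity permutation in the loss, so
$$\mathcal L(A^\sigma,A^{\sigma'})=\frac{4\theta}{p'}\,\#\{l:\sigma_l\ne\sigma'_l\},\qquad\mathcal L(A,A^\sigma)\ge\frac\theta2 .$$

The first term is the known bound [4, 16], which we check for $\Theta$. Use iid words and balanced pure documents. Sign vectors that differ in one place give Kullback–Leibler divergence at most $CnN\theta^2/p$. Assouad's lemma [21] with $\theta=c\sqrt{p/(nN)}$ gives a risk of order at least $\theta$.

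For the second term, assume $\rho>0$. Fix $\sigma$, and take $\alpha=(1,\dots,1)$ and $\theta=c\rho/N$. Theorem 1 applies to $A$ and $A'=A^\sigma$. Under each hypothesis, let the first $K$ documents be pure, one per topic, with iid words. Draw the others independently from the corresponding scheme of Theorem 1.

The last $n-K$ columns of $D$ have the same law under both hypotheses. The first $K$ columns have divergence at most $CN\theta^2$. So the total variation distance is at most $1/4$ for small $c$. For $n\ge C$, the random $W$ satisfies (3) with probability at least $7/8$.

Consider the test that picks whichever of $A,A'$ is nearer to $\hat A$. Its two error probabilities sum to at least $3/4$. So under one hypothesis, with probability at least $1/4$, the parameter lies in $\Theta$ and the loss is at least $\theta/4$. This proves (a).

**(b)** The events below hold with probability $1-O(e^{-\ell})$. This suffices because the loss is at most $2K$. Condition on a split for which $\Sigma_s=n^{-1}\sum_{i\in I_s}W_iW_i^T$ has smallest eigenvalue at least $c_0/4$, for $s=1,2$. By 1-dependence, the words in odd positions are iid, and so are those in even positions.

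*The SVD step.* For every vector $h$, $\mathrm{Var}(h^TD_i)\le3\,\mathrm{Var}(h(Y_{i1}))/N$. Hence $\|E[Z_iZ_i^T]\|\le C/(pN)$. The bounded differences inequality, applied to odd and even positions separately, gives $\max_i\|Z_i\|^2\le C\ell/N$.

We use the matrix Chernoff bound [20, Theorem 1.1]. For independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le L$ and $\|\sum EX_i\|\le m$, it gives $P(\|\sum X_i\|\ge t)\le p(em/t)^{t/L}$ for $t\ge m$. Taking $X_i=Z_iZ_i^T1\{\|Z_i\|^2\le C\ell/N\}$ yields
$$\|Z\|^2\le C\Big(\frac n{pN}+\frac{\ell^2}N\Big).$$

The squared $K$-th singular value of $(AW_i)_{i\in I_1}$ is at least $cn/p$. By the sine-theta theorem [24], the column space of $A$ has an orthonormal basis $\Xi$ with
$$\|\hat\Xi-\Xi\|_F^2\le C\Big(\frac1N+\frac{p\ell^2}{nN}\Big).$$
Our assumptions make the right side as small as we wish. By (3), the entries of $\sqrt p\,\Xi$ are at most $c_0^{-3/2}$ in absolute value, so truncation does not increase the error. All singular values of $A$ are of order $p^{-1/2}$. Hence $M=\Sigma_2A^TH$ has all its singular values in $[c,C]$.

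*The entries of $\hat G$.* Condition on $H$. Nonadjacent words are independent, so $E\hat G=AM$ for $\mathcal P_{\rm order}$. In $\mathcal P_{\rm bag}$, a fraction $2/N$ of the pairs are adjacent, so each entry of $E\hat G-AM$ is at most $C\rho/(pN)$ in absolute value.

Let $h$ be a column of $H$, and let $d=AW_i$. The contribution of document $i$ to row $j$ of this column of $n\hat G$ is $T_i=D_i(j)(h^TD_i+O(1/N))$. Thus
$$|T_i-d(j)h^Td|\le C\Big(|Z_i(j)|+\frac{|h^TZ_i|}p+\frac1{pN}\Big).$$

Let $X$ be $Z_i(j)$ or $h^TZ_i/p$. Splitting into odd and even positions and using Cauchy–Schwarz gives $Ee^{tX}\le\exp(Ct^2/(pN))$ for $|t|\le N$. With $t_0=\min(N,\sqrt{pN})$ and $m\ge2$,
$$E|X|^m\le2\,m!\,t_0^{-m}E[\cosh(t_0X)-1]\le\frac{C\,m!\,t_0^{2-m}}{pN}.$$
So $T_i-ET_i$ satisfies Bernstein's moment condition with variance $C/(pN)$ and scale $C/t_0$. By Bernstein's inequality [6, Theorem 2.10], its sum over $i$ is, in absolute value, at most
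$$C\big(\sqrt{n\ell/(pN)}+\ell/t_0\big)\le C\sqrt{n\ell/(pN)} .$$

The same argument applies to $\bar D$. Let $\delta$ be the rate claimed in (b), and put $\bar W=n^{-1}\sum_{i\in I_2}W_i$. We have shown that all entries of $\hat G-AM$ and of $\bar D-A\bar W$ are $O(\delta/p)$.

*The simplex.* We have $\bar W(k)\ge\Sigma_2(k,k)\ge c_0/4$. So $V=\mathrm{diag}(\bar W)^{-1}M$ has singular values in $[c,C]$. Let $v_1,\dots,v_K$ be its rows. Then $\|\hat r_j-r_j\|\le C\delta$, where
$$r_j=\sum_k\pi_j(k)v_k,\qquad\pi_j(k)=\frac{A_k(j)\bar W(k)}{a_j^T\bar W}.$$

Choosing one anchor word per topic gives the objective of Step 4 a value $O(\delta)$. Hence each $v_k$ is within $O(\delta)$ of a convex combination of the $r_j$ with selected indices. Multiplying by $V^{-1}$ shows that some selected $j$ has $\pi_j(k)\ge1-C\delta$. As $\delta$ is small, different $k$ give different $j$.

Thus $\|\hat V-V\|\le C\delta$ after relabeling. The entries of $\hat G\hat V^{-1}-A\,\mathrm{diag}(\bar W)$ are then $O(\delta/p)$. Truncating at zero and normalizing gives $\mathcal L(\hat A,A)\le C\delta$. ∎

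### 7.5. Proof of Theorem 3

We need two more lemmas.

**Lemma 4.** *For contrasts $v_1,\dots,v_k$ supported on the support of $d$,*
$$\|v_1\cdots v_kd^{N-k}\|_1\le\binom Nk^{-1/2}\prod_i|v_i|_d .$$

*Proof.* This polynomial encodes the counts of the signed measure whose density with respect to $d^{\otimes N}$ is
$$\binom Nk^{-1}\sum_{t_1<\dots<t_k}\prod_i\frac{v_i}d(y_{t_i}).$$
The summands are orthogonal in $L^2(d^{\otimes N})$. Bounding the $L^1$ norm by the $L^2$ norm gives the claim. ∎

**Lemma 5.** *Fix $\rho>0$ and an integer $R\ge2$, and put $B=N^{1/(2R)}$. Let $u$ be a contrast with $|u|_d\le2$, and let $Q_2,\dots,Q_R$ be numbers with $|Q_k|\le B^k$. For large $N$, some law in $\mathcal M_\rho(d)$ has a count polynomial within $C_RN^{-R/4}$, in $\|\cdot\|_1$, of $d^N+\sum_{k=2}^RQ_ku^kd^{N-k}$.*

*Proof.* Follow the proof of Lemma 2 with one variable. Solve $\tilde Q_k=Q_k$ for $k\le R$, and set $\phi_k=0$ for $k>R$. By (6) with $\epsilon=1/6$, we have $\Phi(1/(3B))\le1/3$. So $|\phi_k|\le3^R\sqrt N$, and (4) gives $\|\psi_k\|_\infty=O(N^{-1/2})$. The law is therefore in $\mathcal M_\rho(d)$ for large $N$.

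For $k>R$, take $s=k^{1/R}/(3B)$. Since $\Phi$ has degree at most $R$, we have $\Phi(s)\le k/3$. By (5), $|\tilde Q_k|\le e^{k/3}s^{-k}$. Lemma 4 and $\binom Nk\ge(N/k)^k$ now give
$$\|\tilde Q_ku^kd^{N-k}\|_1\le\big(9Bk^{1/2-1/R}N^{-1/2}\big)^k .$$
For $R<k\le R^2$, this is $O(N^{-R/4})$. For $R^2<k\le N$, it is at most $(9N^{-1/(2R)})^k$, and these terms sum to $O(N^{-R/2})$. ∎

**Upper bound.** Let $f$ be smooth with $\int gf\,d\mu=1$. Choose an anchor word $j_k$ for each topic, and put $\hat w_i(k)=D_i(j_k)/A_k(j_k)$. With $\chi=(e_1-e_2)/(2a_*)$, define
$$\hat\theta=\frac1n\sum_{i=1}^n(\chi^TD_i)\,f(\hat w_i).$$
Each summand is a Lipschitz function of $D_i$. So $\mathrm{Var}(\hat\theta)=O(1/(nN))=o(N^{-2})$.

Consider a document with weight $w$. We have $\chi^TA^\theta w=\theta g(w)$ and $E\|Z_i\|^3=O(N^{-3/2})$. Taylor's formula gives
$$E[(\chi^TD_i)f(\hat w_i)]=\theta g(w)f(w)+\sum_k\frac{\partial_kf(w)}{A_k(j_k)}E[(\chi^TZ_i)Z_i(j_k)]+O(N^{-3/2}).$$

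The covariance of $\chi(Y_s)$ and $1\{Y_t=j_k\}$ is $O(1/N)$ if $s=t$, and zero if $|s-t|\ge2$. If $|s-t|=1$, it is at most $\rho A_k(j_k)w_k$ in absolute value, because $E|\chi(Y_s)|=1$. Therefore
$$N\,E|\hat\theta-\theta|\le T\Big|\int gf\,d\mu_W-1\Big|+2\rho\int\sum_kw_k|\partial_kf|\,d\mu_W+o(1).$$
Both integrands are Lipschitz on $\mathcal S$. Let $N\to\infty$, then let $\delta\downarrow0$, and take the infimum over $f$.

**Lower bound.** Assume $\mathfrak h>0$. Fix $\delta>0$ and $0<t<2\rho\mathfrak h$, and let $\theta=\pm t/N$. Choose $\eta\in(0,1)$ with $t/(1-\eta)<2\rho\mathfrak h$, and put $\lambda=-N\theta/(1-\eta)$. Choose $R\ge2$ with $nN^{-R/4}\to0$. We show that both values of $\theta$ can imitate one pLSI model. Constants below may depend on all these fixed choices.

*Step 1: a vector field.* By Definition 2, the functional $(w_l\partial_lf)_{l\le K}\mapsto\int gf\,d\mu$ is well defined on a subspace of $L^1(\mu;\ell_1^K)$, with norm at most $1/\mathfrak h$. By the Hahn–Banach theorem, there is a vector field $b^*$ with
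$$|b^*_l(w)|\le w_l/\mathfrak h,\qquad\int b^{*T}\nabla f\,d\mu=\int gf\,d\mu\quad\text{for all smooth }f .$$
Taking $f=\varphi(w)(\sum_lw_l-1)$ for arbitrary smooth $\varphi$ shows that $\sum_lb_l^*=0$ almost everywhere.

*Step 2: smoothing.* The entries of $\bar w$ are positive, by nonsingularity. Choose $m\ge2\|\gamma\|_\infty\mathfrak h$ with $m\min_l\bar w_l>R^2+R$, and choose $0<\epsilon<\min(1,\delta/2)$. Draw $\omega\sim\mu$ and $\zeta\sim\mathrm{Dirichlet}(m\bar w)$ independently, and put
$$w=(1-\epsilon)\omega+\epsilon\zeta,\qquad b=(1-\epsilon)^2b^*(\omega)+\epsilon^2\tau(\zeta)\gamma/m .$$
Then $\sum_lb_l=0$ and $|b_l|\le w_l/\mathfrak h$. Applying Step 1 in $\omega$ and Lemma 3 in $\zeta$ gives
$$E[b^T\nabla F(w)]=E[g(w)F(w)]\quad\text{for all smooth }F. \tag{8}$$

*Step 3: the pair law.* Let $d=A^\theta w$ and $x=A^\theta b$. For large $N$, we have $|x|_d\le1/\mathfrak h$ and $|u|_d=1+O(1/N)$. Moreover $x(1),x(2)=O(1/N)$, because $\sum_lb_l=0$. So the contrasts $(\lambda x,u)$ give
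$$\|\psi_2\|_\infty\le\frac{|\lambda|}{2\mathfrak h}+O(1/N)<\rho ,$$
and Lemma 1 applies. The averaged count polynomial is $\sum_kT_k$, where
$$T_k=\binom{N-k}k\lambda^ku^k\,E[x^kd^{N-2k}].$$

By (8), $T_1=\lambda u\,E[g(w)d^{N-1}]$. For the other terms we integrate by parts in $\zeta$. Let $\beta$ be its density. For $l<K$, let $\partial_l$ now denote the derivative in $\zeta$ along $e_l-e_K$, so that $x=\epsilon^{-1}\sum_{l<K}b_l\,\partial_ld$. With $i=\min(k,R)$ and $q=N-2k$,
$$E[x^kd^q]=\frac{q!\,(-\epsilon)^{-i}}{(q+i)!}\,E\Big[\frac{d^{q+i}}\beta\sum_{l_1,\dots,l_i<K}\partial_{l_1}\cdots\partial_{l_i}\big(\beta\,b_{l_1}\cdots b_{l_i}\,x^{k-i}\big)\Big]. \tag{9}$$
The boundary terms vanish by the choice of $m$.

Write $\zeta_*=\min_l\zeta_l$. Derivatives of $\beta$ of order $j\le R$ are at most $C\beta\zeta_*^{-j}$ in absolute value. Derivatives of $b$ are bounded. Derivatives of $x$ are contrasts with $|\cdot|_d\le C/\zeta_*$.

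For $2\le k\le R$, (9) therefore gives
$$T_k=\lambda^ku^k\,E[S_kd^{N-k}],\qquad|S_k|\le C\zeta_*^{-k}, \tag{10}$$
for scalar functions $S_k$ of $(\omega,\zeta)$. The same holds for $k=0,1$ with $S_0=1$ and $S_1=g(w)$.

For $k>R$, put $\kappa=2|\lambda|\,|u|_d/\mathfrak h$. Since $\rho\le1/4$, $\kappa$ is bounded by a constant less than one for large $N$. We will use
$$\binom{N-k}k^2\le\binom N{2k}\binom{2k}k\le4^k\binom N{2k}.$$
With Lemma 4, this gives $\|T_k\|_1\le\kappa^k$. So the terms with $k>N/4$ are exponentially small.

For $R<k\le N/4$, expand (9) by Leibniz's rule. There are at most $Ck^R$ terms. Each is $d^{q+R}$ times a scalar and $k-R$ contrasts. The absolute value of the scalar, times the $|\cdot|_d$ norms of these contrasts, is at most $C\zeta_*^{-R}\mathfrak h^{-k}$.

Together with $u^k$, each term has $2k-R$ contrasts. Apply Lemma 4, and use $q\ge N/2$ and $\binom N{2k}\le N^R\binom N{2k-R}$. This gives $\|T_k\|_1\le Ck^R\kappa^kN^{-R/2}$. Hence
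$$\sum_{k>R}\|T_k\|_1=O(N^{-R/2}). \tag{11}$$

*Step 4: the correction.* The target is the pLSI count polynomial
$$P_0=E\,(Aw)^N=E\sum_{k=0}^N\binom Nk(-\theta g(w))^ku^kd^{N-k},$$
which does not depend on $\theta$. By Lemma 4, its $k$-th term has norm at most $(C/\sqrt N)^k$. So the terms with $k>R$ contribute $O(N^{-R/2})$.

For $k\le R$, define
$$Q_k=\eta^{-1}\Big[\binom Nk(-\theta g(w))^k-(1-\eta)\lambda^kS_k\Big].$$
Then $Q_0=1$, $Q_1=0$ and $|Q_k|\le(C_1/\zeta_*)^k$ for a constant $C_1$.

Given $(\omega,\zeta)$, use the pair law with probability $1-\eta$. With probability $\eta$, use the law of Lemma 5 if $C_1/\zeta_*\le B$, and iid words from $d$ otherwise. The terms omitted in the last case have total norm at most
$$C\,E\big[\zeta_*^{-R}1\{C_1/\zeta_*>B\}\big]\le CB^{-R^2}E\big[\zeta_*^{-R-R^2}\big]=O(N^{-R/2}).$$
By (10), (11) and Lemma 5, the count polynomial of this document is within $O(N^{-R/4})$ of $P_0$.

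*Step 5: conclusion.* Draw $n$ such documents independently. The laws of $D$ under $\theta=t/N$ and $\theta=-t/N$ are at total variation distance $O(nN^{-R/4})=o(1)$. Under both, $\mu_W$ is within $\delta$ of $\mu$ with probability tending to one.

We may truncate any estimator to $[-t/N,t/N]$, after which $|\hat\theta-t/N|+|\hat\theta+t/N|=2t/N$. The two Bayes risks, restricted to admissible $W$, thus sum to at least $(2t-o(1))/N$. Hence $\liminf N\mathcal R_N(\delta)\ge t$. Let $t\uparrow2\rho\mathfrak h$. ∎

### 7.6. Proof of Proposition 1

Put $\bar d=(A_1+A_2)/2$. Almost surely,
$$n^{-1}DD^T\to\tfrac12AA^T+N^{-1}\mathrm{diag}(\bar d).$$
The limit is nonnegative and irreducible. So its top eigenvalue $\lambda$ is simple and has a positive eigenvector $\xi$, which we scale to sum to one. The limit dominates $\bar d\bar d^T$ in the semidefinite order, and its row sums are at most $4/p$. Hence $11/(8p)=\|\bar d\|^2\le\lambda\le4/p$.

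By symmetry between the topics, $A^T\xi$ has two equal entries. The eigenvector equation then gives
$$\xi(j)\propto\frac{\bar d(j)}{\lambda-\bar d(j)/N}.$$
For $N\ge4$, all entries of $\xi$ are therefore of order $1/p$. If $j$ is a row of type $(1,1)$ and $j'$ is a row of type $(2,2)$, then
$$\xi(j')-2\xi(j)=2\xi(j)\,\frac{1/(pN)}{\lambda-2/(pN)}\ge\frac{\xi(j)}{2N}.$$
Every vector $v$ in the column space of $A$ has $v(j')=2v(j)$. Summing over $q$ disjoint pairs $(j,j')$ shows that $\xi$ is at $\ell_1$ distance at least $c/N$ from this space.

With $s=p$, the method of [14] outputs the normalized columns of $\mathrm{diag}(\hat\xi_1)\hat\Pi$. Here $\hat\xi_1$ is the first left singular vector of $D$, and each row of $\hat\Pi$ is a probability vector, whatever the estimated vertices are. So $\hat\xi_1/\|\hat\xi_1\|_1$ is a convex combination of $\hat A_1$ and $\hat A_2$. Its $\ell_1$ distance from the column space of $A$ is thus at most $\mathcal L(\hat A,A)$. Since it converges to $\xi$, the claim follows. ∎
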